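# Simulated Annealing with Adaptive Step Size: Convergence Conditions and a Characterization of Elliptical Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Metropolis simulated annealing in which the step size is an arbitrary function of the history. The objective is a $C^2$ function with finitely many critical points on a flat torus of dimension at least two. The steps are rescaled samples from finitely many bounded, symmetric, nondegenerate distributions. Their scale tends to zero but is not exponentially small in the inverse temperature, and the cooling is regular and logarithmic or slower. If the distributions are elliptically symmetric with a common shape, then every adaptation rule converges when the cooling constant exceeds Hajek's critical depth, and none converges when it is smaller. In all other cases, a rule with only two options makes the algorithm converge to a nonglobal minimizer of some smooth function, under every sufficiently slow schedule. In particular, uniform sampling from a symmetric convex body tolerates arbitrary step-size control if and only if the body is an ellipsoid.

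**Key Words.** Global optimization, simulated annealing, adaptive step size, convergence conditions, elliptical distributions.

## 1. Introduction

We consider the problem of finding

$$f^*=\min_{x\in X}f(x),$$

where $X=\mathbb R^d/\Lambda$ is a flat torus, for instance a box with periodic boundary conditions, and $d\ge2$. We write $B_\epsilon=\{x:f(x)\le f^*+\epsilon\}$, and $S(x,r)$ for the closed ball with center $x$ and radius $r$.

Given temperatures $c_k$ and a finite set $\mathcal K$ of probability distributions on $\mathbb R^d$, the algorithm is as follows.

**Step 1.** Choose $Y_0\in X$ and set $k=0$.

**Step 2.** Using the history of the run, select a radius $R_k>0$ and a distribution in $\mathcal K$.

**Step 3.** Draw $\xi_k$ from that distribution and form the candidate $X_{k+1}=Y_k+R_k\xi_k$.

**Step 4.** With probability $\min\{1,\exp((f(Y_k)-f(X_{k+1}))/c_k)\}$, set $Y_{k+1}=X_{k+1}$. Otherwise set $Y_{k+1}=Y_k$. Increase $k$ by one and return to Step 2.

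A *rule* is any measurable, possibly randomized, way of carrying out Step 2 without knowledge of future random draws. It may depend on $f$, on $k$, and on the entire past.

Practical algorithms have long adapted their steps (Refs. 1, 2). Locatelli (Ref. 3) proved convergence for algorithms that sample in a ball whose radius responds to the best value found so far. He suggested making further use of the collected information, and asked which of his assumptions could be relaxed. This leads to a basic question: when can the radius be left entirely to the user? Adaptation destroys reversibility, and in general also the Markov property, so the Gibbs distribution is no longer available as an equilibrium.

Under the assumptions of Section 3, we show that the answer depends only on the geometry of $\mathcal K$. For sampling in a ball, every rule converges under slow cooling, and all rules have the same critical cooling constant. For sampling in a cube, switching between two almost equal side lengths can make the algorithm select the wrong minimum.

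Section 2 reviews earlier work, and Section 3 lists the assumptions. The results are stated in Section 4 and proved in Sections 5 and 6.

## 2. Earlier Convergence Conditions

For weakly reversible annealing on a finite set, Hajek (Ref. 4) showed that $c_k=\gamma/\log k$ gives convergence exactly when $\gamma$ is at least the largest depth of a nonglobal minimum. Holley, Kusuoka, and Stroock (Ref. 5) developed the corresponding theory for diffusions on compact manifolds. Gelfand and Mitter (Ref. 6) proved convergence of Metropolis annealing with shrinking Gaussian steps whose variances are prescribed in advance.

A second group of results relies on global moves. Bélisle (Ref. 7) assumes a candidate density bounded below on the whole feasible set. Yang (Ref. 8) and Gerber and Bornn (Ref. 9) let this bound decay along a prescribed sequence of kernels.

The closest work is Ref. 3, which extends Ref. 10. There the candidate distribution may depend on the history, provided that it is comparable to the uniform distribution on a ball. Near the record value, the radius and the temperature follow deterministic sequences. Elsewhere, both are bounded away from zero. Convergence of $Y_k$ and $X_k$ is obtained under several further conditions, one of which is that ascent steps near the optimum occur with vanishing probability. We need no such condition, and our radius need not follow a schedule. On the other hand, Ref. 3 admits nonsmooth objectives, convex constraints, and asymmetric proposals, which we do not treat.

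In Monte Carlo sampling, unrestricted adaptation can change the limiting distribution, and the usual remedy is to make the adaptation die out (Ref. 11). We impose no such requirement.

Our proofs use several known ideas. Exponential test functions, the action functional, and the reduction to transitions between minima come from Freidlin–Wentzell theory (Ref. 12). Comparing the exponential orders of the flows across a cut goes back to Connors and Kumar (Ref. 13). Random walks whose step distribution changes across an interface are known to have special large deviation costs there (Ref. 14). To our knowledge, the new ingredients are a reflection inequality that is uniform over step sizes (Lemma 5.2), the rigidity statement in Lemma 6.1, and the counterexample built from it.

## 3. Assumptions for the Convergence Results

The first assumption concerns the candidate distributions.

**Assumption 3.1.** Each member of the finite set $\mathcal K$ has bounded support, is invariant under $\xi\mapsto-\xi$, and is not concentrated on a hyperplane.

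We call $\mathcal K$ *elliptical* if there is a single invertible matrix $Q$ such that the law of $Q\xi$ is orthogonally invariant whenever the law of $\xi$ belongs to $\mathcal K$.

**Assumption 3.2.** The function $f$ is $C^2$ and has finitely many critical points.

The critical points may be degenerate, and the global minimizer need not be unique. Denote the local minimizers by $z_i$ and put $f_i=f(z_i)$. Let $h_{ij}$ be the infimum, over paths from $z_i$ to $z_j$, of the maximum of $f$ on the path. Then $h_{ij}=h_{ji}\le\max\{h_{il},h_{lj}\}$. For a nonempty set $\mathcal T$ of indices, put

$$h(i,\mathcal T)=\min_{j\in\mathcal T}h_{ij},\qquad D_{\mathcal T}=\max_i\,[h(i,\mathcal T)-f_i].$$

If $\mathcal G$ indexes the global minimizers, then $D=D_{\mathcal G}$ is Hajek's critical depth.

**Assumption 3.3.** The temperatures are positive and deterministic, and

$$c_k\to0,\qquad c_k\log k\to\gamma\in(0,\infty],\qquad \max_{k\le n\le3k}|c_n/c_k-1|\to0.$$

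The last condition is automatic when $\gamma<\infty$.

**Assumption 3.4.** There are deterministic positive sequences $\rho_k,r_k$ such that

$$\rho_k\le R_k\le r_k,\qquad r_k\to0,\qquad c_k\log\rho_k\to0.$$

Thus $r_k$ may decrease arbitrarily slowly, and $\rho_k$ may be any fixed power of $c_k$. The radius may jump across this whole range at every iteration. Some lower bound is needed, since a rule with summable radii can freeze the algorithm.

## 4. Convergence Results

The first theorem says that, for elliptical proposals, adaptation has no effect on the critical cooling constant.

**Theorem 4.1.** Let Assumptions 3.1–3.4 hold, and let $\mathcal K$ be elliptical. For every rule and every starting point, the following statements hold.

(a) If $\gamma>D$, then for every $\epsilon>0$,

$$\limsup_{k\to\infty}c_k\log P[Y_k\notin B_\epsilon]\le-\epsilon,\qquad \limsup_{k\to\infty}c_k\log P[X_k\notin B_\epsilon]\le-\epsilon.$$

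In particular, the iterates and the candidates converge in probability to the set of global minimizers.

(b) If $\gamma<D$, then there is $\epsilon>0$ such that, with positive probability, $Y_k\notin B_\epsilon$ for all large $k$.

This covers radii driven by acceptance rates, by the gap to the record, or by a fitted model of $f$, provided that they are clipped to $[\rho_k,r_k]$.

The second theorem shows that no other set $\mathcal K$ has this property.

**Theorem 4.2.** Let Assumption 3.1 hold, and suppose that $\mathcal K$ is not elliptical. Then there are $\mu_1,\mu_2\in\mathcal K$, positive numbers $s_1,s_2,\gamma_0$, a $C^\infty$ Morse function $f$, and a nonglobal local minimizer $z$ of $f$ with the following property. Consider the rule

$$\begin{cases}R_k=s_1c_k,\quad \xi_k\sim\mu_1,&\text{if }|\nabla f(Y_k)|\ge1,\\ R_k=s_2c_k,\quad \xi_k\sim\mu_2,&\text{otherwise.}\end{cases}\tag{1}$$

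For every starting point and every schedule satisfying Assumption 3.3 with $\gamma\in(\gamma_0,\infty]$, we have $Y_k\to z$ in probability. If $\mathcal K$ has one element, then $s_2/s_1$ can be chosen arbitrarily close to 1, with $f$ depending on this choice.

Rule (1) satisfies Assumption 3.4. Steps proportional to the temperature, as in (1), are used in standard software (see Ref. 9).

**Corollary 4.1.** Under Assumption 3.1, the following statements are equivalent.

(i) $f(Y_k)\to f^*$ in probability for all objectives, schedules, and rules that satisfy Assumptions 3.2–3.4 with $\gamma>D$.

(ii) $\mathcal K$ is elliptical.

If $\mathcal K$ consists of the uniform distribution on a convex body symmetric about the origin, these statements hold exactly when the body is an ellipsoid.

**Proof.** Combine the two theorems, and note that an orthogonally invariant convex body is a ball. □

A set consisting of the uniform distributions on two nonhomothetic centered ellipsoids is not elliptical. Hence unrestricted adaptation of the *shape* can fail, however close the two shapes are.

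The mechanism is as follows. At low temperature, the rare trajectories that climb out of a well follow a preferred direction. For elliptical proposals, this direction is the same for all step sizes. Otherwise, a rule can make the preferred directions point away from a surface on both sides. Points of this surface then become exponentially harder to reach than their function values suggest.

## 5. Proof of Theorem 4.1

### 5.1. Conventions and an Exit Estimate

This subsection does not use ellipticity and also serves Section 6.

Fix a large $k$ and put $c=c_k$. We examine the algorithm during iterations $k,\dots,3k$. We prolong it indefinitely by freezing $c_n,\rho_n,r_n$ at their values for $n=3k$. All temperatures are then $c(1+o(1))$, all steps have length at most some $r=o(1)$, and all radii are at least $e^{-o(1)/c}$.

The symbol $o(1)$ refers to $k\to\infty$. It is uniform over the rules under consideration, the starting points, and the starting iterations not earlier than $k$. Our estimates can therefore be applied conditionally at stopping times. Inside the lemmas, time $n$ is counted from the start, $\mathcal F_n$ is the history, and $t_n$ is the temperature.

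The *growth* of a function $V$ at the current point is

$$E\big[e^{(V(Y_{n+1})-V(Y_n))/c}\mid\mathcal F_n\big]-1=E[G(W,Z)\mid\mathcal F_n],$$

where

$$G(W,Z)=e^{-Z^+}(e^W-1),\qquad W=\frac{V(X_{n+1})-V(Y_n)}c,\qquad Z=\frac{f(X_{n+1})-f(Y_n)}{t_n}.$$

The function $G$ is increasing in $W$, is Lipschitz on bounded sets, and satisfies $G\ge e^{W-Z^+}-1$. Since $Z^+=(|Z|+Z)/2$,

$$\tfrac12[G(W,Z)+G(-W,-Z)]=e^{-|Z|/2}\,[\cosh(W-Z/2)-\cosh(Z/2)].\tag{2}$$

We say that a move *costs at most* $h$ if it is completed within $e^{o(1)/c}$ steps with probability at least $e^{-(h+o(1))/c}$. When a bounded number of moves are concatenated, their costs add.

**Lemma 5.1.** Let $V$ be Lipschitz near the closure of a Borel set $O$. Suppose that its growth is at least $\lambda=e^{-o(1)/c}$ whenever the current point is in $O$. Starting from $x\in O$, leaving $O$ at a point where $V\ge V(x)-o(1)$ costs at most $\sup_OV-V(x)$.

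**Proof.** We may assume $V(x)=0$ and $\lambda\le1$. Let $\tau$ be the exit time and $U=e^{V/c}$. Put

$$a_n=E[U(Y_n);\tau>n],\qquad b_n=E[U(Y_\tau);\tau\le n].$$

The hypothesis gives $a_n+b_n\ge1+\lambda\sum_{m<n}a_m$. If $b_T\le1/2$, induction gives $a_T\ge(1+\lambda)^T/2$. Since $a_T\le e^{\sup_OV/c}$, this is impossible for a suitable $T=O(1/(\lambda c))$. Hence $b_T>1/2$.

Exits with $U(Y_\tau)<1/4$ contribute at most $1/4$ to $b_T$. At all other exits, $-c\log4\le V(Y_\tau)\le\sup_OV+o(1)$. The claim follows. □

### 5.2. Estimates Uniform over Step Sizes

For the rest of Section 5, let $\mathcal K$ be elliptical. After the change of variables $x\mapsto Qx$, which preserves the assumptions and $D$, its members are orthogonally invariant. Conditionally on the past and on its own length, each proposed step then has a direction $\theta$ that is uniform on the unit sphere. Its length is at most $r$. With conditional probability bounded away from zero, its length is at least $e^{-o(1)/c}$. These are the only properties of the steps that we use. Let $L\ge1$ be a bound for $|\nabla f|$.

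**Lemma 5.2.** If $|p-q/2|\ge|q|/2$, then

$$E\,G(p\cdot\theta,q\cdot\theta)\ge\frac{e^{-|q|/2}}{2d}\Big(|p-q/2|^2-|q/2|^2\Big).$$

**Proof.** Put $a=q/2$ and $w=p-a$. By (2), the left side equals

$$E\big[e^{-|a\cdot\theta|}(\cosh(w\cdot\theta)-\cosh(a\cdot\theta))\big].$$

Let $w_0$ be a nonnegative multiple of $w$ with $|w_0|=|a|$. Some orthogonal map exchanges $a$ and $w_0$, and it preserves the law of $\theta$. Thus the expectation with $w_0$ in place of $w$ equals

$$\tfrac12E\big[(e^{-|a\cdot\theta|}-e^{-|w_0\cdot\theta|})(\cosh(w_0\cdot\theta)-\cosh(a\cdot\theta))\big].$$

This is nonnegative, because the two factors have the same sign. To pass from $w_0$ to $w$, use $\cosh x-\cosh y\ge(x^2-y^2)/2$ for $|x|\ge|y|$, and $E(w\cdot\theta)^2=|w|^2/d$. □

The hypothesis of Lemma 5.2 is unchanged when $p$ and $q$ are multiplied by the same factor. This is why the choice of step size does not matter.

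**Lemma 5.3.** Fix $K<\infty$ and $\eta\in(0,1/2)$. For large $k$, the following statements hold at every point $x$.

(i) Suppose that the first and second derivatives of $V$ are bounded by $K$ on $S(x,r)$, and that

$$|\nabla V(x)-\nabla f(x)/2|\ge|\nabla f(x)|/2+\eta.$$

Then the growth of $V$ at $x$ is at least $e^{-o(1)/c}$.

(ii) If $|\nabla f(x)|\ge\eta$, then the growth of $(1-\eta)f$ at $x$ is nonpositive.

**Proof.** Condition on the length of the step, and write this length as $sc$. Put $p=\nabla V(x)$ and $q=(c/t_n)\nabla f(x)$. Since $sc\le r$, Taylor's formula gives

$$|W-s\,p\cdot\theta|+|Z-s\,q\cdot\theta|=O(s^2c)\le o(1)\min\{s,s^2\}.\tag{3}$$

(i) For large $k$, we have $|p-q/2|\ge|q|/2+\eta/2$. If $u$ is the direction of $p-q/2$, then

$$p\cdot u-(q\cdot u)^+=|p-q/2|-|q\cdot u|/2\ge\eta/2.$$

Hence $W-Z^+\ge s\eta/4$ on a spherical cap whose probability is at least a constant $\pi_0>0$. It follows that $EG\ge\pi_0e^{s\eta/4}-1\ge1$ when $s$ exceeds a constant $s_0$.

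For $s\le s_0$, Lemma 5.2 and (3) give $EG\ge\kappa s^2$ with a constant $\kappa>0$. Averaging over the length proves (i).

(ii) Here $G(W,Z)=\phi(Z)$, where

$$\phi(z)=e^{-z^+}(e^{\sigma z}-1),\qquad\sigma=(1-\eta)t_n/c\to1-\eta.$$

We have $|\phi|\le1$, $\phi(+\infty)=0$, and $\phi(-\infty)=-1$, with limits uniform for $\sigma$ near $1-\eta$. Since $|q|\ge\eta/2$ and $Z/s=q\cdot\theta+o(1)$, it follows that $E\phi(Z)\le-1/4$ when $s$ exceeds a constant $s_0$.

For $s\le s_0$, the identity

$$\phi(z)+\phi(-z)=-(1-e^{-\sigma|z|})(1-e^{-(1-\sigma)|z|})$$

and (3) give $E\phi(Z)\le-\kappa s^2$. □

Define the action

$$I(x,y)=\inf_\varphi\ \frac12\int\big(|\nabla f(\varphi)|\,|\dot\varphi|+\nabla f(\varphi)\cdot\dot\varphi\big),$$

where the infimum is over piecewise $C^1$ paths from $x$ to $y$, or equivalently over polygonal paths. The action is nonnegative, satisfies the triangle inequality, and is at most $L$ times the distance. Hence it is continuous. It vanishes along descending gradient lines, and reversing paths gives

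$$I(x,y)-I(y,x)=f(y)-f(x).\tag{4}$$

**Lemma 5.4.** Fix $y\in X$ and $a,\delta>0$. Uniformly in $x$, moving from $x$ to $S(y,a)$ costs at most $I(x,y)+\delta$.

**Proof.** Fix $\eta\in(0,1/2)$, and put $\varepsilon=\eta/(16L)$ and $M=(L+3)/\varepsilon^2$.

First consider a move of small fixed length $\ell$ from $x$ in a unit direction $u$. Put

$$J=\tfrac12(|\nabla f(x)|+\nabla f(x)\cdot u)\in[0,L].$$

Write nearby points as $x'=x+tu+w$ with $w\perp u$. On the cylinder $O=\{|t|<\ell,\ |w|<\varepsilon\ell\}$, use the function

$$V(x')=\tfrac12(f(x')-f(x))+(\tfrac12|\nabla f(x)|+\eta)\,t-M|w|^2/\ell.$$

If $\ell$ is small enough, depending only on $f$ and $\eta$, then on the closure of $O$,

$$|\nabla V-\nabla f/2|\ge|\nabla f|/2+\eta/2,\qquad \big|V-(J+\eta)t+M|w|^2/\ell\big|\le\eta\ell/2.$$

Consequently $V\le(J+2\eta)\ell$ on $O$. Moreover, $V\le-\eta\ell/2$ on the lateral boundary and on the face $t=-\ell$. By Lemmas 5.3(i) and 5.1, reaching $S(x+\ell u,2\varepsilon\ell)$ costs at most $(J+2\eta)\ell$. This is uniform in $x$ and $u$, and in small $\ell$ bounded away from zero.

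Now take a polygonal path from a point $x_0$ to $y$ with action at most $I(x_0,y)+\delta/3$. Divide it into segments $[x_j,x_{j+1}]$ with lengths in $[\ell/2,\ell]$. From any point of $S(x_j,4\varepsilon\ell)$, aim the preceding move at $x_{j+1}$. This move has length in $[\ell/4,2\ell]$ and ends in $S(x_{j+1},4\varepsilon\ell)$. For small $\ell$, its cost exceeds the action of the segment by at most $5\eta\ell$.

The total excess is thus at most $10\eta$ times the length of the path. Choosing $\eta$ and then $\ell$ small proves the claim for all $x$ in a neighborhood of $x_0$. Finitely many such neighborhoods cover $X$. □

**Lemma 5.5.** If $T=e^{o(1)/c}$, then, uniformly in $x$ and $h$,

$$P_x\Big[\max_{n\le T}f(Y_n)\ge h\Big]\le e^{-(h-f(x)-o(1))/c}.$$

**Proof.** We may assume $f(x)<h\le\max f$. Let $m$ be the number of critical values, and remove their open $\delta$-neighborhoods from $[f(x),h]$. At most $m+1$ intervals remain, with total length at least $h-f(x)-2m\delta$. On their preimages, $|\nabla f|\ge\eta$ for some $\eta=\eta(\delta)\le\delta$.

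Let $[h_1,h_2]$ be one of these intervals. At the first time that $f(Y_n)\ge h_1$, we have $f(Y_n)\le h_1+Lr$. From then until $f(Y_n)\ge h_2$, consider

$$U=\exp\big((1-\eta)(f-h_1)^+/c\big).$$

Where $f>h_1+Lr$, a step does not increase the mean of $U$, by Lemma 5.3(ii). Elsewhere, the next value of $U$ is at most $e^{2Lr/c}$. By optional stopping, the probability of reaching level $h_2$ within $T$ steps is at most

$$(T+1)\exp\big((2Lr-(1-\eta)(h_2-h_1))/c\big).$$

The intervals must be crossed in succession, so these bounds multiply. Since $\delta$ is arbitrary, the lemma follows. □

### 5.3. Transitions between Minima

For a nonempty proper set $\mathcal B$ of indices, put $h(\mathcal B)=\min_{i\in\mathcal B}h(i,\mathcal B^c)$.

**Lemma 5.6.** For every $x$, there is $i$ with $I(x,z_i)=0$. For every nonempty proper $\mathcal B$, there are $i\in\mathcal B$ and $j\notin\mathcal B$ with $I(z_i,z_j)\le h(\mathcal B)-f_i$.

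**Proof.** By Assumption 3.2, every descending gradient line converges to a critical point. Among the critical points $w$ with $I(x,w)=0$, choose one with the least value. Suppose that it is not a local minimizer. Then there are points $y_n\to w$ with $f(y_n)<f(w)$. Along a subsequence, their gradient lines converge to the same critical point $w'$. By continuity $I(w,w')=0$, and $f(w')<f(w)$, a contradiction.

Hence the closed sets $\{x:I(x,z_i)=0\}$ cover $X$. Take a path from a minimizer indexed by $\mathcal B$ to one indexed by $\mathcal B^c$ on which $f\le h(\mathcal B)+\delta$. By connectedness, it contains a point $x$ with $I(x,z_i)=I(x,z_j)=0$ for some $i\in\mathcal B$ and $j\notin\mathcal B$. By (4),

$$I(z_i,z_j)\le I(z_i,x)=f(x)-f_i.$$

Let $\delta\to0$. □

Put $N_i=S(z_i,a)$, $N_{\mathcal B}=\bigcup_{i\in\mathcal B}N_i$, and $N=\bigcup_iN_i$. If $a=a(k)$ tends to zero slowly enough, there is an integer $T=e^{o(1)/c}$ with the following properties.

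**(P1)** From any $x$, the set $N_i$ is reached within $T$ steps with probability at least $e^{-(I(x,z_i)+o(1))/c}$.

**(P2)** From any $x$, the probability of avoiding $N$ at times $1,\dots,T$ is at most $e^{-1/c^2}$.

**(P3)** From any point of $N_j$, the next visit to $N$ is in $N_i$ with probability at most $e^{-(h_{ij}-f_j-o(1))/c}$.

Property (P1) follows from Lemma 5.4 by a diagonal choice of $a$ and $\delta$. By Lemma 5.6, each attempt to reach $N$ then succeeds with probability at least $e^{-o(1)/c}$. Repeating $c^{-2}e^{o(1)/c}$ attempts and enlarging $T$ gives (P2). Finally, a trajectory from $N_j$ to $N_i$ must reach level $h_{ij}-o(1)$, as one sees by joining its points with segments. Thus (P2) and Lemma 5.5 give (P3).

An *entry* into $\mathcal B$ is a pair of consecutive visits to $N$, the first in $N_{\mathcal B^c}$ and the second in $N_{\mathcal B}$. A *departure* from $\mathcal B$ is an entry into $\mathcal B^c$.

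**Lemma 5.7.** For every nonempty $\mathcal T$ and from any point, the set $N_{\mathcal T}$ is reached within $e^{(D_{\mathcal T}+o(1))/c}$ steps with probability at least $1-e^{-1/c^2}$.

**Proof.** Let $\tau$ be the hitting time of $N_{\mathcal T}$. Let $m_i$ be the expected number of times $n<\tau$ with $Y_n\in N_i$. By (P1), $E\tau\le e^{O(1)/c}$. By (P2), $E\tau\le2T(1+\sum_im_i)$. It suffices to prove

$$f_i+c\log m_i\le h(i,\mathcal T)+o(1).\tag{5}$$

Indeed, (5) gives $E\tau\le e^{(D_{\mathcal T}+o(1))/c}$, and Markov's inequality can be applied on $\lceil c^{-2}\rceil$ successive time intervals.

Suppose that (5) fails along a sequence of values of $k$, rules, and starts. Passing to a subsequence, we may assume that all the limits

$$\beta_j=\lim\,(f_j+c\log m_j)\in[-\infty,\infty)$$

exist, and that $\beta:=\beta_{i_0}>h(i_0,\mathcal T)$ for some $i_0$. The set $\mathcal B=\{j:\beta_j\ge\beta\}$ is disjoint from $\mathcal T$, so $h(\mathcal B)<\beta$.

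By (P3), the expected number of entries into $\mathcal B$ completed by time $\tau$ is at most

$$\sum_{j\notin\mathcal B}m_j\,e^{-(h(\mathcal B)-f_j-o(1))/c}\le e^{(\beta'-h(\mathcal B)+o(1))/c}$$

for some $\beta'<\beta$.

Now take $i,j$ as in Lemma 5.6. By (P1), each visit to $N_i$ before $\tau$ is followed within $T$ steps by a visit to $N_j$ with probability at least $e^{-(h(\mathcal B)-f_i+o(1))/c}$. In that event a departure is completed within these $T$ steps, and no later than $\tau$. Each departure is counted for at most $T$ visits. Hence the expected number of departures completed by time $\tau$ is at least

$$e^{(\beta-h(\mathcal B)-o(1))/c}.$$

Departures outnumber entries by at most one. Since $\beta>\max\{\beta',h(\mathcal B)\}$, this is a contradiction. □

The next lemma replaces the missing Gibbs equilibrium.

**Lemma 5.8.** Uniformly in $x$, $h$, and all $n\ge0$,

$$P_x[f(Y_n)\ge h]\le e^{-(h-f(x)-o(1))/c}.$$

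**Proof.** Put $u_i=\sup_nP_x[Y_n\in N_i]$. We first show that

$$f_i+c\log u_i\le f(x)+o(1).\tag{6}$$

If this fails, pass to a subsequence along which $f(x)\to\bar f$, all the limits $\alpha_i=\lim(f_i+c\log u_i)\in[-\infty,f_i]$ exist, and $\alpha=\max_i\alpha_i>\bar f$. The set $\mathcal A=\{i:\alpha_i=\alpha\}$ is disjoint from $\mathcal G$, hence proper. Put

$$\bar h=h(\mathcal A),\qquad\mathcal B=\{i\in\mathcal A:h(i,\mathcal A^c)=\bar h\},\qquad b=\min_{i\in\mathcal B}f_i.$$

Let $i\in\mathcal B$ and $j\notin\mathcal B$. If $j\notin\mathcal A$, then $\alpha_j<\alpha$ and $h_{ij}\ge\bar h$. If $j\in\mathcal A$, then $h_{ij}>\bar h$, since otherwise $h(j,\mathcal A^c)\le\bar h$ and $j\in\mathcal B$. Hence there is $\delta\in(0,\alpha-\bar f)$ such that

$$\alpha_j-h_{ij}\le\alpha-\bar h-\delta$$

for all these pairs. By (P3), an entry into $\mathcal B$ starts at any given time with probability at most $e^{(\alpha-\bar h-\delta+o(1))/c}$.

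We also have $D_{\mathcal B^c}\le\bar h-b$. By Lemma 5.7, there is $T_1=e^{(\bar h-b+o(1))/c}$ such that any given interval of $T_1$ steps contains a visit to $N_{\mathcal B^c}$, except with probability $e^{-1/c^2}$.

If $Y_n\in N_{\mathcal B}$, then one of three events occurs:

- an entry into $\mathcal B$ started in $[n-T_1,n)$;
- $n\ge T_1$, and $N_{\mathcal B^c}$ was avoided throughout $[n-T_1,n]$;
- the first visit to $N$ was in $N_{\mathcal B}$.

By (P2) and Lemma 5.5, the third event has probability at most $e^{(\bar f-b+o(1))/c}$. Adding the three bounds gives

$$\sup_nP_x[Y_n\in N_{\mathcal B}]\le e^{(\alpha-\delta-b+o(1))/c}.$$

For $i\in\mathcal B$ with $f_i=b$, this says $\alpha_i\le\alpha-\delta$. This contradiction proves (6).

For $n\le T$, the assertion of the lemma follows from Lemma 5.5. For $n>T$, use a visit to $N$ during the last $T$ steps. By (P2) and Lemma 5.5,

$$P_x[f(Y_n)\ge h]\le e^{-1/c^2}+T\sum_iu_i\,e^{-(h-f_i-o(1))/c}.$$

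Only $h\le\max f$ matters, so (6) completes the proof. □

### 5.4. Completion of the Proof

We now return to the original numbering of the iterations.

**Proof of Theorem 4.1(a).** Choose $\delta>0$ with $D+\delta<\gamma$. Given a large $m$, put $k=\lceil m/2\rceil$ and $n_0=\lceil e^{(D+\delta)/c}\rceil$. Then $n_0=o(k)$. By Lemma 5.7, the chain visits $N_{\mathcal G}$ between iterations $m-n_0$ and $m$, except with probability $e^{-1/c^2}$. Applying Lemma 5.8 at the first such visit gives

$$P[f(Y_m)\ge f^*+\epsilon-Lr]\le e^{-(\epsilon-o(1))/c}.$$

Since $|f(X_{m+1})-f(Y_m)|\le Lr$, both assertions follow. □

**Proof of Theorem 4.1(b).** Choose $j$ with $h(j,\mathcal G)-f_j=D$. Since $D>0$, we have $f_j>f^*$. Let $C$ be the component of $\{f<f_j+D\}$ that contains $z_j$. It contains no global minimizer. Hence every $z_i\in C$ has $h(i,\mathcal G)\ge f_j+D$, and so $f_i\ge f_j$. It follows that $f\ge f_j$ on $C$.

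Choose $\epsilon>0$ such that $D-2\epsilon>\gamma$ and no $f_i$ lies in $(f_j,f_j+2\epsilon]$. Put $C'=C\cap\{f<f_j+\epsilon\}$, and suppose that $Y_k\in C'$.

By Lemma 5.8, the probability of leaving $C$ by iteration $3k$ is at most $3k\,e^{-(D-\epsilon-o(1))/c}$. The probability that $f(Y_n)\ge f_j+2\epsilon$ for some $n\in(2k,2k+T]$ is at most $Te^{-(\epsilon-o(1))/c}$, where $T=k^{o(1)}$. By (P2), some $N_i$ is visited in that interval, except with probability $e^{-1/c^2}$. Outside these three exceptional events, $f_i=f_j$ and the visited point lies in $C'$.

Thus there is $\kappa>0$ such that, for large $k$ and with conditional probability at least $1-k^{-\kappa}$, the chain stays in $C$ until it is again in $C'$ at some iteration in $(2k,3k]$. Repeat the argument from that iteration. The failure probabilities sum to at most $\sum_{l\ge0}(2^lk)^{-\kappa}$, which is less than 1 for large $k$. By Lemma 5.4, the chain visits $C'$ at such a late iteration with positive probability. □

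**Remark 5.1.** Theorem 4.1 also holds for standard Gaussian $\xi_k$, provided that $r_k^2=o(c_k)$. Let $\bar r$ be the largest of the bounds $r_n$ for $k\le n\le3k$. Replace each step longer than $(\bar r^2/c)^{1/4}$ by a null step. The modified steps have the properties listed in Section 5.2. A given step is modified with probability at most $e^{-\omega_k/c}$, where $\omega_k\to\infty$. This is negligible on the intervals of length $e^{O(1)/c}$ used in the last two proofs.

## 6. Proof of Theorem 4.2

### 6.1. Directions of Ascent

For a distribution $\mu$ as in Assumption 3.1 and $\xi\sim\mu$, put

$$H_\mu(p,q)=E\,G(p\cdot\xi,q\cdot\xi).$$

This function is continuous, and it is smooth and convex in $p$. By (2), for $q\ne0$,

$$H_\mu(\sigma q,q)\ \text{ has the sign of }\ \sigma(\sigma-1).\tag{7}$$

In particular, $H_\mu(q,q)=0$. The preferred direction of ascent is that of

$$v_\mu(q)=\nabla_pH_\mu(q,q)=\tfrac12E\big[\xi\,\operatorname{sgn}(q\cdot\xi)\,(1-e^{-|q\cdot\xi|})\big].\tag{8}$$

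Note that $q\cdot v_\mu(q)>0$ for $q\ne0$.

**Lemma 6.1.** If $\mathcal K$ is not elliptical, then there are $\mu_1,\mu_2\in\mathcal K$, numbers $s_1,s_2>0$, and a unit vector $q_0$ such that $v_{\mu_1}(s_1q_0)$ and $v_{\mu_2}(s_2q_0)$ are linearly independent. If $\mathcal K$ has one element, then $s_2/s_1$ can be taken arbitrarily close to 1.

**Proof.** Suppose that all such pairs of vectors are parallel. Let $\Sigma$ be the covariance matrix of one member $\mu_0$ of $\mathcal K$. By (8), $2v_{\mu_0}(sq)/s\to\Sigma q$ as $s\to0$. Hence $v_\mu(q)$ is parallel to $\Sigma q$ for all $\mu\in\mathcal K$ and $q\ne0$.

For $\xi\sim\mu$, put $\xi'=\Sigma^{-1/2}\xi$ and

$$\Phi(q)=E\big[|q\cdot\xi'|+e^{-|q\cdot\xi'|}\big].$$

Then $\nabla\Phi(q)=2\Sigma^{-1/2}v_\mu(\Sigma^{-1/2}q)$ is parallel to $q$. So $\Phi$ is constant on spheres centered at the origin. Therefore, for every $s>0$,

$$\frac{d^2}{ds^2}\Phi(su)=E\big[(u\cdot\xi')^2e^{-s|u\cdot\xi'|}\big]$$

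does not depend on the unit vector $u$. By uniqueness of Laplace transforms, neither does the law of $|u\cdot\xi'|$. By symmetry, the same is true of $u\cdot\xi'$. Hence the characteristic function of $\xi'$ is radial, and $\mathcal K$ is elliptical.

For the last assertion, subdivide the interval between $s_1$ and $s_2$ finely. Some two consecutive division points give nonparallel vectors. □

From now on, $H_i$ and $v_i$ refer to the law of $s_i\xi$ with $\xi\sim\mu_i$. Let $b$ bound $|s_i\xi|$ for $i=1,2$. Then $|v_i|\le b$, and $v_1(q_0),v_2(q_0)$ are linearly independent. Under rule (1), the steps have length $O(c)$. When option $i$ is in use at $x$, the growth of $V$ is

$$H_i(\nabla V(x),\nabla f(x))+o(1),\tag{9}$$

uniformly over functions $V$ with a given bound on their first and second derivatives.

**Lemma 6.2.** For every $L>0$, there is $M>0$ such that

$$H_i((g+M)u,\ gu+w)\ge1$$

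for $i=1,2$, all $g\ge0$, all unit vectors $u$, and all $|w|\le L$.

**Proof.** Put $q=gu+w$. By (8), there is $\kappa>0$ with $q\cdot v_i(q)\ge\kappa|q|$ for $|q|\ge1$. Since $v_i$ is bounded, there is $g_0$ such that $u\cdot v_i(q)\ge\kappa/2$ for $g\ge g_0$. In that range, convexity gives

$$H_i((g+M)u,q)\ge v_i(q)\cdot(Mu-w)\ge M\kappa/2-bL.$$

For $g\le g_0$, we have

$$H_i((g+M)u,q)\ge e^{-b(g_0+L)}E\cosh(Ms_i\,u\cdot\xi)-1.$$

Both lower bounds tend to infinity with $M$, uniformly in $u$. □

### 6.2. Construction of the Objective

We start from a function $F$ with a single local minimizer $z$ and a regular point $y$ that is unusually hard to reach. We then dig a narrow well at $y$ whose bottom is slightly below $F(z)$.

Choose a vector $\omega$ with

$$\omega\cdot v_1(q_0)=1,\qquad\omega\cdot v_2(q_0)=-1.$$

In coordinates given by a basis of $\Lambda$, let $F_0=K\sum_j(1-\cos2\pi x_j)$. This Morse function has the single local minimizer $z=0$, with value 0. Its other critical values are at least $2K$. For large $K$, the inverse function theorem gives a point $y$ near $z$ with

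$$\nabla F_0(y)=q_0,\qquad h:=F_0(y)\in(0,2K).$$

Add to $F_0$ a suitable quadratic form in $x-y$, multiplied by a cutoff supported very near $y$. This gives a function $F$ with

$$F(y)=h,\qquad\nabla F(y)=q_0,\qquad\nabla^2F(y)\,q_0=\omega.$$

The change can be made arbitrarily small in $C^1$, so it creates no critical points. The function $\psi_0=|\nabla F|-1$ is smooth near $y$, with $\psi_0(y)=0$ and $\nabla\psi_0(y)=\omega$.

Put $\sigma_1=1$, $\sigma_2=-1$, and $\beta=1/(2b)$. Uniformly for $|u|\le1$,

$$H_i\big(q_0-\delta(\sigma_i\omega+\beta u),\,q_0\big)\le-\delta/2+O(\delta^2).$$

Fix $\delta>0$ for which the right side is negative. By continuity, there are $\ell,\kappa>0$ and $\eta_0\in(0,1/2)$ such that

$$H_i\big((1-\eta)\nabla F(x)-\delta(\sigma_i\nabla\psi_0(x)+\beta u),\ \nabla F(x)\big)\le-\kappa\tag{10}$$

for $x\in S(y,4\ell)$, $|u|\le1$, and $0\le\eta\le\eta_0$. Put $\Gamma=\delta\beta\ell$. Decrease $\ell$ so that $h+\Gamma<2K$ and $S(y,4\ell)$ is an embedded ball without critical points.

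On $S(y,4\ell)$, define

$$\psi(x)=\max\big\{\Gamma-\delta\beta|x-y|-\delta|\psi_0(x)|,\ -2\Gamma\big\},$$

and put $\psi=-2\Gamma$ elsewhere. This function is Lipschitz, and $\psi(y)=\Gamma$.

Let $M$ be given by Lemma 6.2 with $L=1+\max|\nabla F|$. Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, equal to 1 near 0 and to 0 on $[1/2,\infty)$. Put $A=h+\Gamma/10$. For a small $a\in(0,1)$, define

$$f(x)=F(x)-A\,\chi(|x-y|/a)+\zeta(x).\tag{11}$$

Here $\zeta$ is smooth, is supported in $S(y,a)$, has $C^1$ norm at most $a$, and makes $f$ a Morse function. By Sard's theorem, a small generic linear function times a cutoff will do.

If $a<\Gamma/10$, then $f(y)<0=f(z)$, so $z$ is a nonglobal local minimizer. Further smallness conditions on $a$ appear below. None depends on the schedule or on the accuracy $\epsilon$.

### 6.3. Convergence to the Nonglobal Minimizer

Fix a small $\epsilon\in(0,\Gamma/10)$, such that $\Omega_\epsilon=\{F<\epsilon\}$ is disjoint from $S(y,4\ell)$. Put

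$$n_0=\lceil e^{(h+\Gamma/2)/c}\rceil.$$

**Lemma 6.3.** If $a$ is small enough, then $P_x[F(Y_n)\ge2\epsilon]\to0$, uniformly for $x\in\Omega_\epsilon$ and $n\le n_0$.

**Proof.** Let $\Omega=\{F<h+\Gamma\}\setminus S(y,2a)$. Then $f=F$ near the closure of $\Omega$. Put

$$U_0=e^{(1-\eta)F/c},\qquad U_1=U_0\,e^{\psi/c},\qquad U=U_0+U_1.$$

Since $F(y)+\psi(y)=h+\Gamma$, we can fix $\eta\in(0,\eta_0]$ and $a$ so small that

$$U\ge e^{(h+9\Gamma/10)/c}\quad\text{outside }\Omega.\tag{12}$$

Let the current point be $x\in\Omega\setminus\Omega_\epsilon$. The gradient of $F$ is bounded away from zero on this set. By (7) and (9), under either option, a step multiplies the mean of $U_0$ by at most a constant less than 1.

Suppose first that $\psi(x)>-\Gamma$. Rule (1) selects an option $i$ with $|\psi_0(x)|=\sigma_i\psi_0(x)$. Choose a unit vector $u$ with $u\cdot(x-y)=|x-y|$. For $x'$ within one step of $x$,

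$$\psi(x')\le\Gamma-\delta\beta\,u\cdot(x'-y)-\delta\sigma_i\psi_0(x'),$$

with equality at $x'=x$. By (9) and (10), the mean of $U_1$ also contracts by a constant factor.

Suppose next that $\psi(x)\le-\Gamma$. Since $F$ and $\psi$ are Lipschitz and the step has length $O(c)$, the next value of $U_1$ is $O(e^{-\Gamma/c})U_0(x)$. This is absorbed by the contraction of $U_0$.

Finally, from a point of $\Omega_\epsilon$, the next value of $U$ is $O(e^{\epsilon/c})$. Thus there are constants $\lambda\in(0,1)$ and $C$ such that, for large $k$,

$$E[U(Y_{n+1})\mid\mathcal F_n]\le(1-\lambda)U(Y_n)+Ce^{\epsilon/c}\qquad\text{when }Y_n\in\Omega.$$

Let $\tau$ be the exit time from $\Omega$. For a start in $\Omega_\epsilon$, this inequality and (12) give

$$P[\tau\le n_0]=O(n_0)\,e^{(\epsilon-h-9\Gamma/10)/c}\to0,\qquad \sup_nE[U(Y_n);\tau>n]=O(e^{\epsilon/c}).$$

Where $F\ge2\epsilon$, we have $U\ge e^{2(1-\eta)\epsilon/c}$. Since $\eta<1/2$, Markov's inequality completes the proof. □

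**Lemma 6.4.** If $a$ is small enough, then reaching $\Omega_\epsilon$ from any point costs at most $h+2\Gamma/5$.

**Proof.** We use four kinds of moves. Each estimate holds whichever options are selected.

*Following a path.* Consider a path of length $l$ that avoids $S(y,3a/2)$, and let $a'<a/6$. For a point $x'$ on the path, use $V(x)=-M|x-x'|$ on the annulus $\{a'<|x-x'|<3a'\}$. Apply Lemma 6.2 with $g=0$, then (9) and Lemma 5.1. This shows that moving from $S(x',2a')$ to $S(x',a')$ costs at most $Ma'$. Now place points along the path at spacing $a'$. Following the path to within $a'$ of its end costs at most $M(l+a')$.

*Leaving the narrow well.* On $S(y,2a)$, use

$$V(x)=-A\chi(|x-y|/a)+M|x-y|.$$

At the current point $x$, choose a unit vector $u$ with $u\cdot(x-y)=|x-y|$. By (11), $\nabla f(x)=gu+w$, where $g=-A\chi'(|x-y|/a)/a\ge0$ and $|w|\le L$. Replacing the term $M|\cdot-y|$ by $Mu\cdot(\cdot-y)$ gives a smooth lower bound for $V$. It agrees with $V$ at $x$ and has gradient $(g+M)u$ there. By Lemma 6.2 and (9), the growth of $V$ is at least $1/2$.

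Hence leaving $S(y,2a)$ costs at most $A+2Ma$. From the exit point, a path of length at most $8a$ around the ball leads to $y-3aq_0$. For small $a$, the value of $F$ there is strictly below its minimum on $S(y,2a)$. Reaching such a lower value therefore costs at most

$$A+11Ma\le h+\Gamma/5,$$

provided that $a$ is small. Recall that $M$ does not depend on $a$.

*Leaving the other critical points.* Each critical point of $F$ other than $z$ has points of lower value arbitrarily close to it. It therefore lies at the center of a small closed ball from which a short path leads to a value strictly below the minimum of $F$ on that ball. Choose the balls so that the costs of these moves sum to at most $\Gamma/10$. Call these balls, together with $S(y,2a)$, the *stations*.

*Descending.* Outside the stations and $\Omega_\epsilon$, we have $f=F$, and the gradient is bounded away from zero. For any fixed $\eta'>0$, the growth of $-\eta'F$ is bounded below there by a positive constant, by (7) and (9). By Lemma 5.1, reaching a station or $\Omega_\epsilon$ with a net increase of $F$ of at most $o(1)$ costs at most $\eta'\max F$.

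Now alternate descents with moves out of stations. After a station is left, $F$ is below its minimum on that station by a fixed margin. From the end of one stage to the end of the next, $F$ increases by at most $o(1)$. Hence no station is used twice, and $\Omega_\epsilon$ is reached after a bounded number of stages. Choose $\eta'$ so that all descents together cost at most $\Gamma/10$. The total cost is then at most $h+2\Gamma/5$. □

**Proof of Theorem 4.2.** Take $\mu_i,s_i$ from Lemma 6.1, take $f$ from (11), and put $\gamma_0=h+\Gamma$. Let $\gamma>\gamma_0$. For a large $m$, put $k=\lceil m/2\rceil$. Then $n_0=o(k)$.

Between iterations $m-n_0$ and $m$, there is time for $e^{(h+\Gamma/2-o(1))/c}$ attempts to reach $\Omega_\epsilon$. By Lemma 6.4, each succeeds with conditional probability at least $e^{-(h+2\Gamma/5+o(1))/c}$. So $\Omega_\epsilon$ is visited with probability tending to 1.

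Applying Lemma 6.3 at the first such visit gives $P[F(Y_m)\ge2\epsilon]\to0$. This holds for all small $\epsilon$, and $z$ is the only zero of the nonnegative function $F$. Hence $Y_m\to z$ in probability. □

## 7. Conclusions

Under Assumptions 3.1–3.4, we have determined exactly which candidate distributions allow arbitrary control of the step size in simulated annealing. They are the elliptically symmetric distributions with a common shape. For these, every rule has Hajek's critical cooling constant, and above it both the iterates and the candidates converge. For all others, a rule with two options can lead to convergence to a nonglobal minimizer, and slower cooling does not help.

In this setting, sampling uniformly in a ball therefore differs essentially from sampling with a symmetric density that is merely comparable to the uniform one. This does not conflict with Ref. 3, which also ties the temperature to the record and restricts ascent steps. Nor does Theorem 4.2 assert that the particular rules of Refs. 1 and 2 fail. It shows that a convergence proof for an algorithm that adapts the shape must use more than the symmetry and bounded eccentricity of its proposals.

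The borderline case $\gamma=D$, feasible sets with boundary, and nonsmooth objectives are not covered here.

## References

1. VANDERBILT, D., and LOUIE, S. G., *A Monte Carlo Simulated Annealing Approach to Optimization over Continuous Variables*, Journal of Computational Physics, Vol. 56, pp. 259–271, 1984.
2. CORANA, A., MARCHESI, M., MARTINI, C., and RIDELLA, S., *Minimizing Multimodal Functions of Continuous Variables with the Simulated Annealing Algorithm*, ACM Transactions on Mathematical Software, Vol. 13, pp. 262–280, 1987.
3. LOCATELLI, M., *Simulated Annealing Algorithms for Continuous Global Optimization: Convergence Conditions*, Journal of Optimization Theory and Applications, Vol. 104, pp. 121–133, 2000.
4. HAJEK, B., *Cooling Schedules for Optimal Annealing*, Mathematics of Operations Research, Vol. 13, pp. 311–329, 1988.
5. HOLLEY, R. A., KUSUOKA, S., and STROOCK, D. W., *Asymptotics of the Spectral Gap with Applications to the Theory of Simulated Annealing*, Journal of Functional Analysis, Vol. 83, pp. 333–347, 1989.
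6. GELFAND, S. B., and MITTER, S. K., *Metropolis-Type Annealing Algorithms for Global Optimization in $\mathbb R^d$*, SIAM Journal on Control and Optimization, Vol. 31, pp. 111–131, 1993.
7. BÉLISLE, C. J. P., *Convergence Theorems for a Class of Simulated Annealing Algorithms on $\mathbb R^d$*, Journal of Applied Probability, Vol. 29, pp. 885–895, 1992.
8. YANG, R. L., *Convergence of the Simulated Annealing Algorithm for Continuous Global Optimization*, Journal of Optimization Theory and Applications, Vol. 104, pp. 691–716, 2000.
9. GERBER, M., and BORNN, L., *Convergence Results for a Class of Time-Varying Simulated Annealing Algorithms*, arXiv:1511.07304, 2015.
10. LOCATELLI, M., *Convergence Properties of Simulated Annealing for Continuous Global Optimization*, Journal of Applied Probability, Vol. 33, pp. 1127–1140, 1996.
11. ROBERTS, G. O., and ROSENTHAL, J. S., *Coupling and Ergodicity of Adaptive Markov Chain Monte Carlo Algorithms*, Journal of Applied Probability, Vol. 44, pp. 458–475, 2007.
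12. FREIDLIN, M. I., and WENTZELL, A. D., *Random Perturbations of Dynamical Systems*, Springer, New York, 1984.
13. CONNORS, D. P., and KUMAR, P. R., *Simulated Annealing Type Markov Chains and Their Order Balance Equations*, SIAM Journal on Control and Optimization, Vol. 27, pp. 1440–1461, 1989.
14. DUPUIS, P., and ELLIS, R. S., *Large Deviations for Markov Processes with Discontinuous Statistics, II: Random Walks*, Probability Theory and Related Fields, Vol. 91, pp. 153–194, 1992.
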